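# A Short Convergence Proof for Differentially Private SGD with Adaptive Sigmoid Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sigmoid (AdaSig) clipping bounds each sample gradient with a sigmoid whose slope is learned during training. Moradi Kalarde, Bereyhi, Liang, and Dong proved a non-convex convergence bound for differentially private stochastic gradient descent (DP-SGD) with this clipping rule. The central step of their proof shows that the expected clipped gradient is aligned with the true gradient, and it takes six lemmas and an auxiliary theorem. This work replaces that step with a single lemma, proved in a few lines: subtract a linear function from the clipping curve, and apply the Cauchy–Schwarz inequality to the remainder. The lemma needs no case distinction and holds for every differentiable, concave, non-decreasing clipping curve. It yields the convergence theorem with the same assumptions, learning rate, probability weights, and rate.

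## 1 Introduction

DP-SGD [1] protects training data by clipping the sample gradients and perturbing their sum. Since clipping is nonlinear, the clipped gradient is biased, and a convergence proof must show that its mean is still a descent direction. For AdaSig clipping, this was established under symmetric gradient noise in [10, Theorem 7.5].

The proof in [10] splits the noise into two halfspaces and expresses the alignment through a function of three scalars: the relative noise magnitude, the cosine of an angle, and the scaled slope. It then proves monotonicity in two of these variables by differentiation, reduces to collinear noise, and estimates that case. These steps occupy equations (43)–(80) of [10].

They can be avoided. On a bounded interval, the sigmoid is the sum of a linear function with positive slope and a non-decreasing remainder. After opposite noise vectors are paired, the linear part contributes a multiple of the squared gradient norm, and the remainder contributes a non-negative amount.

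**Contributions** We turn this observation into a complete proof.

- We replace Lemmas E.2–E.5, Theorem E.6, and Lemmas E.7–E.8 of [10] with one inequality, Lemma A.1.
- We deduce the convergence theorem from this inequality and the usual descent argument. The convergence proof invokes no earlier result. As in [10], the privacy theorem of [1] is used only to calibrate the noise.

## 2 Related Work

**Clipping in Private Learning** Chen, Wu, and Hong [6] showed that symmetric noise keeps the mean of a hard-clipped gradient aligned with the true gradient. Their bound is already weighted by the probability that the noise is small. Bu et al. [5] analyzed automatic clipping under symmetric noise, and [10] adapts their halfspace approach to the sigmoid. We know of no other proof of the AdaSig theorem. We retain the routine parts of the argument in [10], namely the range of the slope, the descent step, and the choice of learning rate, and prove them again below.

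**Nonlinear SGD under Symmetric Noise** Exploiting the symmetry of the noise against an odd monotone nonlinearity goes back at least to Polyak and Tsypkin [9]. Jakovetić et al. [7] and Armacki et al. [3, 4] proved alignment bounds for general radial nonlinearities. Their assumptions include a noise density that is positive near the origin, and their constants depend on the noise distribution. The theorem considered here allows discrete noise, and its constant does not depend on the distribution.

**Monotone Operators** Inequality (10) below is the classical monotonicity estimate for duality mappings with a gauge function; see, e.g., [8, Chapter 2]. Subtracting a multiple of the identity is also the standard way to verify strong monotonicity. Neither device is new. Our contribution is to observe that, together with the pairing of opposite noise vectors, they give the whole alignment bound needed for AdaSig.

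## 3 Background and Preliminaries

**Radial Maps and AdaSig Clipping** For $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=0$, define

$$
F_\phi(\mathbf u)\triangleq\phi(\|\mathbf u\|)\frac{\mathbf u}{\|\mathbf u\|},\qquad F_\phi(\mathbf 0)\triangleq\mathbf 0 .
$$

As in [10], the clipping threshold is normalized to one. AdaSig clipping with slope $\alpha>0$ is then $F_{\psi_\alpha}$, where

$$
\psi_\alpha(x)=\frac{2}{1+e^{-\alpha x}}-1=\tanh\frac{\alpha x}{2},\qquad
\psi_\alpha'(x)=\frac{\alpha}{2\cosh^2(\alpha x/2)}. \tag{1}
$$

On $[0,\infty)$, this function is increasing, concave, and bounded by one.

**DP-SGD-AdaSig** Consider $N$ training samples, an expected batch size $1\le B\le N$, and a fixed initial model $\boldsymbol\theta_0\in\mathbb R^d$. Iteration $t\in\{0,\dots,T-1\}$ places each sample in the batch $\mathcal B_t$ independently with probability $B/N$. Let $\mathbf g_{i,t}$ be the gradient of sample $i$ at $\boldsymbol\theta_t$, and let

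$$
\tilde{\mathbf g}_{i,t}=F_{\psi_{\alpha_t}}(\mathbf g_{i,t}),\qquad
\mathbf h_{i,t}=\frac{\mathbf g_{i,t}}{1+\cosh(\alpha_t\|\mathbf g_{i,t}\|)} .
$$

Using fresh independent Gaussian noise, Algorithm 1 of [10] computes

$$
\hat{\mathbf s}_t=\sum_{i\in\mathcal B_t}\tilde{\mathbf g}_{i,t}+\mathcal N(0,\sigma_s^2\mathbf I_d),\qquad
\hat{\mathbf r}_t=\sum_{i\in\mathcal B_t}\mathbf h_{i,t}+\mathcal N\big(0,(0.448\,\sigma_r/\alpha_t)^2\mathbf I_d\big). \tag{2}
$$

With $\hat{\mathbf r}_{-1}=\mathbf 0$, the updates are

$$
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\frac{\lambda}{B}\hat{\mathbf s}_t,\qquad
\alpha_{t+1}=\alpha_t\,e^{\lambda_\alpha\operatorname{sign}\langle\hat{\mathbf s}_t,\hat{\mathbf r}_{t-1}\rangle}. \tag{3}
$$

**Differential Privacy** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(S)\in A]\le e^\epsilon\Pr[M(S')\in A]+\delta$ for all events $A$ and all datasets $S,S'$ that differ by the addition or removal of one sample. Throughout, $\epsilon>0$ and $0<\delta<1$, and the hyperparameters are public.

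## 4 Privacy Analysis of DP-SGD-AdaSig

This section specifies the noise level associated with the budget $(\epsilon,\delta)$. Write $\rho\triangleq B\sqrt{T\log(1/\delta)}/(N\epsilon)$.

**Theorem 4.1** (Abadi et al. [1, Theorem 1]). *There are constants $c,\nu>0$ with the following property. Consider $T$ adaptively composed mechanisms. Each sums per-sample vectors of norm at most one over a Poisson batch of rate $B/N$, and adds $\mathcal N(0,\sigma^2\mathbf I)$. If $\epsilon<c(B/N)^2T$ and $\sigma\ge\nu\rho$, the composition is $(\epsilon,\delta)$-DP.*

Fix any $\nu_s>\nu$, take $\nu_r$ large enough that $\nu_s^{-2}+(0.896\,\nu_r)^{-2}\le\nu^{-2}$, and set

$$
\sigma_s=\nu_s\rho,\qquad\sigma_r=\nu_r\rho. \tag{4}
$$

For example, $\nu_s=\nu_r=2\nu$ is admissible. As in [2, 10], the two releases in (2) are merged into one.

**Proposition 4.2.** *Under (4), DP-SGD-AdaSig is $(\epsilon,\delta)$-DP for $\epsilon<c(B/N)^2T$.*

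*Proof.* Since $1+\cosh x\ge2+x^2/2\ge2x$, we have $\alpha_t\|\mathbf h_{i,t}\|\le1/2$. Each sample therefore contributes a vector of norm at most one to

$$
\Big(\frac{\nu}{\nu_s}\hat{\mathbf s}_t,\ \frac{\nu\alpha_t}{0.448\,\nu_r}\hat{\mathbf r}_t\Big),
$$

whose noise is $\mathcal N(0,\nu^2\rho^2\mathbf I_{2d})$. Both $\boldsymbol\theta_t$ and $\alpha_t$ are functions of the earlier releases, so Theorem 4.1 applies. $\square$

The restriction on $\epsilon$ comes from [1] and is also present in [10, Appendix E.2]. The convergence bound below holds for every $\epsilon>0$.

## 5 Convergence Analysis of DP-SGD-AdaSig

Let $L$ be the population loss and $\mathbf g_t\triangleq\nabla L(\boldsymbol\theta_t)$. We write $\mathbb E_t$ and $\Pr_t$ for expectation and probability given the history before $\mathcal B_t$ is drawn. The following are Assumptions 7.1–7.4 of [10].

**Assumption 5.1.** (Lower bound) $L\ge L^\star$ on $\mathbb R^d$ for some $L^\star\in\mathbb R$.

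**Assumption 5.2.** (Smoothness) For some $\beta>0$ and all $\boldsymbol\theta,\boldsymbol\theta'$,

$$
L(\boldsymbol\theta')\le L(\boldsymbol\theta)+\langle\nabla L(\boldsymbol\theta),\boldsymbol\theta'-\boldsymbol\theta\rangle+\frac\beta2\|\boldsymbol\theta'-\boldsymbol\theta\|^2 .
$$

**Assumption 5.3.** (Bounded gradient) $\|\nabla L\|\le G$ on $\mathbb R^d$ for some $G>0$.

**Assumption 5.4.** (Symmetric noise) Given the history, the sample gradients in the batch are i.i.d. copies of $\mathbf g_t+\boldsymbol\Delta_t$, where $\boldsymbol\Delta_t$ has mean zero and the same law as $-\boldsymbol\Delta_t$.

**Theorem 5.5** (Theorem 7.5 of [10]). *Suppose that Assumptions 5.1–5.4 hold. Fix $r\ge G$ and $k_1,k_2>0$. Run DP-SGD-AdaSig with the noise multipliers in (4) and with*

$$
\alpha_0=\frac{k_2}{r},\qquad\lambda_\alpha=\frac{k_1}{T},\qquad
\lambda=\sqrt{\frac{2N^2\epsilon^2\big(L(\boldsymbol\theta_0)-L^\star\big)}{\beta T\big(2N^2\epsilon^2+d\nu_s^2T\log(1/\delta)\big)}}. \tag{5}
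$$

*Let $\pi_t\triangleq\Pr_t\{\|\boldsymbol\Delta_t\|\le r\}$. Then there is a constant $\tilde G>0$, depending only on $k_1$ and $k_2$, such that*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\pi_t\|\mathbf g_t\|^2\big]\le2r\tilde G\sqrt{\beta\mathcal J},\qquad
\mathcal J\triangleq\frac{L(\boldsymbol\theta_0)-L^\star}{T}\Big(1+\frac{d\nu_s^2T\log(1/\delta)}{2N^2\epsilon^2}\Big). \tag{6}
$$

*In particular, when the weights $\pi_t$ are non-random, as in [10],*

$$
\frac1T\sum_{t=0}^{T-1}\Pr\{\|\boldsymbol\Delta_t\|\le r\}\,\mathbb E\|\mathbf g_t\|^2\le2r\tilde G\sqrt{\beta\mathcal J}. \tag{7}
$$

*Proof.* See Appendix A.2. $\square$

Two comments relate this statement to [10].

(i) Inequality (7) is their inequality (18). They treat the weight as non-random when they take it outside the expectation between their equations (91) and (92). The form (6) also covers noise whose law depends on the trajectory.

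(ii) Their theorem leaves $\tilde G$ unspecified. With $\kappa_1\triangleq k_2e^{-k_1}$ and $\kappa_2\triangleq k_2e^{k_1}$, our proof gives $\tilde G=2\cosh^2(\kappa_2)/\kappa_1$, while theirs gives the smaller value $2\cosh(\kappa_2)/\kappa_1$. Appendix B recovers that value too, although the theorem does not require it.

The two corollaries of [10] follow at once.

**Corollary 5.6.** *As $T\to\infty$, the bound in (6) tends to $\mathcal O\big(\sqrt{d\log(1/\delta)}/(N\epsilon)\big)$. Moreover, if $\mathbb E_t\|\boldsymbol\Delta_t\|^2\le\zeta^2$ for all $t$ and $r=\max\{2\zeta,G\}$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf g_t\|^2\le\frac{2r^2}{r-\zeta}\,\tilde G\sqrt{\beta\mathcal J}. \tag{8}
$$

*Proof.* The first claim is read off from $\mathcal J$. For the second, Markov's inequality gives $\pi_t\ge1-\mathbb E_t\|\boldsymbol\Delta_t\|/r\ge1-\zeta/r$. $\square$

## 6 Conclusions

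We gave a short proof of the convergence theorem for DP-SGD-AdaSig. Apart from boundedness, the proof needs only that the clipping curve is non-decreasing and that its slope is bounded below on $[0,2r]$. There is no need to identify the worst direction or magnitude of the noise.

# APPENDIX

Appendix A contains the entire proof of Theorem 5.5. Appendix B is optional and recovers the particular constants that appear inside the proof in [10].

## A Theoretical Convergence Analysis

### A.1 Preliminaries

Define the paired alignment

$$
Q_\psi(\mathbf g,\mathbf z)\triangleq\tfrac12\big\langle\mathbf g,\ F_\psi(\mathbf g+\mathbf z)+F_\psi(\mathbf g-\mathbf z)\big\rangle .
$$

**Lemma A.1.** *Let $\psi$ be differentiable, concave, and non-decreasing on $[0,\infty)$, with $\psi(0)=0$. For all $\mathbf g,\mathbf z\in\mathbb R^d$,*

$$
Q_\psi(\mathbf g,\mathbf z)\ge\psi'\big(\|\mathbf g\|+\|\mathbf z\|\big)\,\|\mathbf g\|^2. \tag{9}
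$$

*Proof.* Let $\mathbf u=\mathbf g+\mathbf z$ and $\mathbf v=\mathbf g-\mathbf z$, with norms $a$ and $b$. Put $m=\psi'(\|\mathbf g\|+\|\mathbf z\|)$ and $\phi(x)=\psi(x)-mx$. By concavity, $\phi$ is non-decreasing, and hence non-negative, on the interval $[0,\|\mathbf g\|+\|\mathbf z\|]$, which contains $a$ and $b$. Since $\langle\mathbf u,\mathbf v\rangle\ge-ab$,

$$
\big\langle\mathbf u+\mathbf v,\ F_\phi(\mathbf u)+F_\phi(\mathbf v)\big\rangle
\ge\phi(a)(a-b)+\phi(b)(b-a)
=\big(\phi(a)-\phi(b)\big)(a-b)\ge0. \tag{10}
$$

As $\mathbf u+\mathbf v=2\mathbf g$ and $F_\phi(\mathbf w)=F_\psi(\mathbf w)-m\mathbf w$, the left-hand side equals $4Q_\psi(\mathbf g,\mathbf z)-4m\|\mathbf g\|^2$. $\square$

### A.2 Proof of Theorem 5.5

*Proof.* Set

$$
D=L(\boldsymbol\theta_0)-L^\star,\qquad K=1+\frac{d\sigma_s^2}{2B^2},\qquad\tilde G=\frac{2\cosh^2\kappa_2}{\kappa_1}.
$$

By (4) and (5), $\lambda=\sqrt{D/(\beta TK)}$ and $\mathcal J=DK/T$. If $D=0$, the model stays at a global minimizer and every $\mathbf g_t$ is zero. We therefore assume $D>0$.

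**Alignment** Each iteration changes $\log\alpha_t$ by at most $k_1/T$, so $\kappa_1\le r\alpha_t\le\kappa_2$. Consequently,

$$
\mathbb E_t\big\langle\mathbf g_t,F_{\psi_{\alpha_t}}(\mathbf g_t+\boldsymbol\Delta_t)\big\rangle
\overset{(a)}{=}\mathbb E_tQ_{\psi_{\alpha_t}}(\mathbf g_t,\boldsymbol\Delta_t)
\overset{(b)}{\ge}\psi'_{\alpha_t}(2r)\,\pi_t\|\mathbf g_t\|^2
\overset{(c)}{\ge}\frac{\pi_t\|\mathbf g_t\|^2}{r\tilde G}. \tag{11}
$$

Here (a) uses the symmetry of $\boldsymbol\Delta_t$. Step (b) uses Lemma A.1, the bound $\|\mathbf g_t\|\le r$, and the fact that $\psi'_{\alpha_t}$ is positive and decreasing. Step (c) uses (1) and the range of $r\alpha_t$.

**Descent** The batch size is binomial, so $\mathbb E_t|\mathcal B_t|=B$ and $\mathbb E_t|\mathcal B_t|^2\le B^2+B\le2B^2$. The clipped gradients have norm at most one, and the privacy noise is independent and centered. Together with (11), these facts give

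$$
\mathbb E_t\langle\mathbf g_t,\hat{\mathbf s}_t\rangle\ge\frac{B\,\pi_t\|\mathbf g_t\|^2}{r\tilde G},\qquad
\mathbb E_t\|\hat{\mathbf s}_t\|^2\le2B^2+d\sigma_s^2=2B^2K .
$$

Applying Assumption 5.2 to the update (3), we obtain

$$
\mathbb E_tL(\boldsymbol\theta_{t+1})\le L(\boldsymbol\theta_t)-\frac{\lambda}{r\tilde G}\,\pi_t\|\mathbf g_t\|^2+\beta\lambda^2K .
$$

Take expectations, sum over $t$, and use $L(\boldsymbol\theta_T)\ge L^\star$. This yields

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\pi_t\|\mathbf g_t\|^2\big]
\le r\tilde G\Big(\frac{D}{\lambda T}+\beta\lambda K\Big)=2r\tilde G\sqrt{\beta\mathcal J},
$$

which is (6). For non-random $\pi_t$, it is (7). $\square$

## B Recovering the Constants of the Original Proof

### B.1 The Constant $\tilde G$

**Lemma B.1.** *For all $\alpha>0$ and $\mathbf g,\mathbf z\in\mathbb R^d$,*

$$
Q_{\psi_\alpha}(\mathbf g,\mathbf z)\ge\frac{\alpha\|\mathbf g\|^2}{\cosh(\alpha\|\mathbf g\|)+\cosh(\alpha\|\mathbf z\|)}. \tag{12}
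$$

*Proof.* By scaling, take $\alpha=1$. By symmetry in $\mathbf z$ and continuity, we may write $\|\mathbf g\pm\mathbf z\|=p\pm q$ with $p>q\ge0$. Let $x=\|\mathbf g\|$ and $y=\|\mathbf z\|$. Expanding the squared norms gives $p^2+q^2=x^2+y^2$ and $pq=\langle\mathbf g,\mathbf z\rangle$, and the triangle inequality gives $q\le x\le p$. Hence, for some $\mu\in[0,1]$,

$$
x^2=\mu p^2+(1-\mu)q^2,\qquad y^2=(1-\mu)p^2+\mu q^2 .
$$

The identities

$$
\frac{\langle\mathbf g,\mathbf g\pm\mathbf z\rangle}{p\pm q}=\mu p\pm(1-\mu)q,\qquad
\tanh\frac{p\pm q}{2}=\frac{\sinh p\pm\sinh q}{\cosh p+\cosh q}
$$

then yield

$$
Q_{\psi_1}(\mathbf g,\mathbf z)=\frac{\mu p\sinh p+(1-\mu)q\sinh q}{\cosh p+\cosh q}.
$$

Put $\eta=\mu p(\sinh p-p)\ge0$ and $H=\cosh x+\cosh y$. Since $\sinh q\ge q$, the numerator is at least $x^2+\eta$.

For the denominator, note that $\chi(s)=\cosh s-s^2/2$ is convex and non-decreasing on $[0,\infty)$. As $q\le x$ and $(1-\mu)p\le y\le p$,

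$$
\cosh p+\cosh q-H=\chi(p)-\chi(y)+\chi(q)-\chi(x)\le(p-y)\chi'(p)\le\eta .
$$

Finally, $H\ge2+x^2/2+x^4/24\ge x^2$. Therefore $Q_{\psi_1}(\mathbf g,\mathbf z)\ge(x^2+\eta)/(H+\eta)\ge x^2/H$. $\square$

Using (12) in step (b) of (11) replaces $\psi'_{\alpha_t}(2r)$ with $\alpha_t/(2\cosh(r\alpha_t))$. Theorem 5.5 thus holds with $\tilde G=2\cosh(\kappa_2)/\kappa_1$.

### B.2 The Constant $\nu_r$

The constant $\nu_r$ does not enter the convergence bound, but its value in [10] can also be kept. Let $f(x)=1+\cosh x-x/0.448$. Direct evaluation gives $f(1.54)>10^{-3}$ and $|f'(1.54)|<10^{-2}$. Since $f''\ge1$, for every $x$ we have

$$
f(x)\ge f(1.54)-\tfrac12f'(1.54)^2>0 .
$$

Thus $\alpha_t\|\mathbf h_{i,t}\|\le0.448$, and the proof of Proposition 4.2 applies whenever $\nu_s^{-2}+\nu_r^{-2}\le\nu^{-2}$.
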